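\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\renewcommand{\phi}{\varphi}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\Void}{\mathit{Void}}
\newcommand{\Leg}{\mathit{Leg}}
\newcommand{\Rel}{\mathit{Relay}}

\begin{document}

\title{Restricted Navigability with Bounded Memory:\\ Tight Bounds on the Number of Premises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deuser and Naumov described restricted navigability by amnesic agents using axioms with at most two premises, one of which is a transitivity law. This article determines how far their result extends when each navigability statement carries a bound on the number of states of the agent's Mealy machine.

We give a complete logical system built around a coloring axiom with arbitrarily many premises, and show that this feature is unavoidable. There are $m$ amnesic plans that can always be composed using two memory states, while no sound axioms with at most $r$ premises can certify fewer than $m/\lceil r/2\rceil$ states. We also classify the sets of finite memory bounds for which boundedly many premises suffice. Among them, the amnesic case is the only one with a transitivity law.
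\end{abstract}

\section{Introduction}

A robot that can complete each part of a journey without memory may need memory to complete the whole of it, because two parts can pass through rooms that look alike and call for different actions. Consider the following system $T_0$:
$$
3\xrightarrow{L}x'\xrightarrow{L}2\xrightarrow{R}x''\xrightarrow{R}y'\xrightarrow{R}1\xrightarrow{L}y''\xrightarrow{L}0.
$$
The agent observes only the {\em view} of her current state. States $x'$ and $x''$ have view $x$, states $y'$ and $y''$ have view $y$, and each numbered state is its own view. Any instruction not shown halts the system.

\subsection{Restricted Navigability}

A strategy is {\em amnesic} if it chooses an instruction from the current view alone. Deuser and Naumov~\cite{dn17} write $A\rhd_B C$ if an amnesic strategy leads from every state with a view in $A$ to a state with a view in $C$, meeting only views in $B$ beforehand. In $T_0$, constant strategies show that
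\begin{equation}\label{three legs}
\{3\}\rhd_{\{3,x\}}\{2\},\qquad \{2\}\rhd_{\{2,x,y\}}\{1\},\qquad \{1\}\rhd_{\{1,y\}}\{0\}.
\end{equation}
No amnesic strategy leads from $3$ to $0$, since $x'$ and $x''$ require different instructions. The insight of~\cite{dn17} is that composition does succeed when the subscripts do not overlap:
\begin{equation}\label{transitivity}
A\rhd_B C\to(C\rhd_D E\to A\rhd_{B\cup D}E),\quad\mbox{if }B\cap D=\varnothing.
\end{equation}
They prove that this Transitivity principle and five other axioms, none with more than two premises, are complete. Thus, amnesic plans can always be combined two at a time without any loss.

\subsection{Navigability with Memory}

When the subscripts overlap, it is natural to ask how much memory the composition needs. We write $A\rhd^k_B C$ if the task can be accomplished by a Mealy machine with $k$ memory states. The amnesic relation is the case $k=1$. Running two machines one after the other justifies the Sum principle:
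\begin{equation}\label{sum}
A\rhd^k_B C\to(C\rhd^l_D E\to A\rhd^{k+l}_{B\cup D}E).
\end{equation}

Applied to statements~(\ref{three legs}), this principle gives a machine with three states. However, two states suffice in every system that satisfies~(\ref{three legs}). The first and the third plans have disjoint subscripts, so they can share a memory state. This saving is lost if two consecutive plans are merged first, because the merged statement does not record which memory state is used at which view.

\subsection{How Many Premises Are Needed?}

One might hope to recover such savings by adding a few more axioms. We show that this is impossible. Say that a formula has {\em at most $r$ premises} if it contains at most $r+1$ distinct navigability statements. We allow {\em all} valid formulae of this kind as axioms, together with unrestricted propositional reasoning. Our results are as follows.

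\begin{enumerate}
\item There are $m$ amnesic plans whose composition can be executed with two memory states in every system, but for which axioms with at most $r$ premises prove no bound below $m/\lceil r/2\rceil$. For $r=2$, nothing better than the trivial bound $m$ is provable. The lower bound is exact when $r$ is even and divides $m$ (Theorem~\ref{gap}).

\item This loss is close to the worst possible. For $r\ge 2$, if a bound $k$ follows from $m$ plans, then the bound $(k+1)\lceil m/r\rceil$ is provable (Theorem~\ref{upper}).

\item Suppose that the superscripts are limited to a nonempty set $K$ of positive integers. A number of premises independent of the number of views suffices for completeness if and only if $K=\{1\}$ or all elements of $K$ are at most $2\min K-2$ (Theorem~\ref{dichotomy}). In the second case, principle~(\ref{transitivity}) fails for every choice of superscripts in $K$. Hence, the logic of~\cite{dn17} is the only one in this family that has both transitivity and boundedly many premises.
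\end{enumerate}

These results rest on a complete axiomatization for every $K$ (Theorem~\ref{completeness}). Its main axiom treats memory states as colors that must be distributed among overlapping plans. In particular, every graph is the overlap graph of a chain of amnesic plans whose worst-case memory requirement equals its chromatic number (Theorem~\ref{chromatic}).

\subsection{Literature Review}

Deuser and Naumov axiomatized unrestricted navigability for perfect recall and for amnesic strategies~\cite{dn18}, and restricted navigability for amnesic strategies~\cite{dn17}. They later studied unrestricted navigability by finite machines~\cite{dn20}, obtaining a tight memory bound for the composition of two plans and a complete logical system. The use of Mealy machines and the idea of the Sum principle come from that work. So intermediate constraints and memory bounds have each been axiomatized separately, and our lower bounds concern their combination. Li and Wang~\cite{lw17} axiomatized intermediate constraints for plans that are fixed sequences of instructions. Our canonical system adds a counter to the partially executed instructions of~\cite{dn17}, and our schedules generalize the chain of sets in the completeness proof given there.

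Casanova, Fagin, and Papadimitriou~\cite{cfp84} proved that functional and inclusion dependencies together have no complete system with boundedly many premises. Studen\'y~\cite{s92} proved a similar result for conditional independence. We borrow their method of exhibiting a set of statements closed under all short rules, and use it to obtain a quantitative bound.

Sharing storage by graph coloring is a classical idea in register allocation~\cite{c81}. For agents with partial observation, Li, Xu, Min, Tian, and Du~\cite{l26} recently used colorings of incompatible histories to bound the memory needed to imitate a given expert. These works concern a given program or behavior. We ask what follows from navigability statements in all systems, and which rules can derive it.

\subsection{Article Outline}

Sections~\ref{syntax section} and~\ref{semantics section} define the language and its meaning. Section~\ref{axioms section} presents the axioms, and Section~\ref{examples section} applies them to our main examples. Soundness and completeness occupy Sections~\ref{soundness section} and~\ref{completeness section}. Section~\ref{lower section} proves the lower bounds, and Section~\ref{upper section} gives the upper bounds and the classification.

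\section{Syntax}\label{syntax section}

Fix a finite set $V$ of views and a nonempty set $K$ of positive integers. We write $[k]$ for $\{1,\dots,k\}$.

\begin{definition}
An atom is an expression $A\rhd^k_B C$, where $A,B,C\subseteq V$ and $k\in K$. Language $\Phi(V,K)$ consists of the formulae built from atoms using $\neg$ and $\to$.
\end{definition}

Conjunction is the usual abbreviation. The language of~\cite{dn17} is $\Phi(V,\{1\})$.

\begin{definition}
An atom $A\rhd^k_B C$ is a plan if $\varnothing\ne A\subseteq B$, $C\neq\varnothing$, and $B\cap C=\varnothing$. The components of a plan $p$ are denoted by $A_p$, $B_p$, $C_p$, and $k_p$.
\end{definition}

\section{Semantics}\label{semantics section}

\begin{definition}
An epistemic transition system $T$ consists of a set $S$ of states, a function $o:S\to V$, a nonempty set $I$ of instructions, and a relation ${\to_i}\subseteq S\times S$ for each $i\in I$.
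\end{definition}

As in~\cite{dn17}, an instruction may have several outcomes or none, and a view need not be observed in any state.

\begin{definition}
A machine consists of a finite set $Q$ of memory states, an initial state $\iota\in Q$, and functions $\alpha:Q\times V\to I$ and $\delta:Q\times V\to Q$. A configuration is a pair $(w,q)\in S\times Q$, and its view is $o(w)$. Its successors are the configurations $(w',\delta(q,o(w)))$ such that $w\to_{\alpha(q,o(w))}w'$.
\end{definition}

A {\em path} is a nonempty sequence of configurations in which each element after the first is a successor of the previous one. It is {\em maximal} if it is infinite or its last element has no successors. Every path extends to a maximal one.

\begin{definition}\label{sat}
A configuration is $(B,C)$-good if every maximal path starting in it has an element with a view in $C$ such that all earlier elements have views in $B$.

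We write $T\vDash A\rhd^k_B C$ if there is a machine with $k$ memory states for which $(w,\iota)$ is $(B,C)$-good whenever $o(w)\in A$. Boolean connectives have their standard meaning. A formula is valid if it holds in every system.
\end{definition}

The next lemma is immediate from this definition.

\begin{lemma}\label{good}
The view of a $(B,C)$-good configuration belongs to $B\cup C$. If this view is not in $C$, then the configuration has a successor and all its successors are $(B,C)$-good. No infinite path from a $(B,C)$-good configuration has all its views outside $C$. \qed
\end{lemma}

\section{Axioms}\label{axioms section}

Our main axiom combines several plans, listed from the destination backwards. Plan $p_i$ receives a set $Q_i$ of memory states, among which $\rho_i$ serves as its initial state. It reserves the pairs of a memory state and a view that it needs in order to continue its execution. We abbreviate $A_{p_i}$ to $A_i$, and similarly for the other components.

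\begin{definition}\label{schedule}
Consider an atom $E\rhd^k_F G$ and a sequence of $\ell\ge 0$ stages $(p_i,Q_i,\rho_i)$, where $p_i$ is a plan, $Q_i\subseteq[k]$, $|Q_i|=k_i$, and $\rho_i\in Q_i$. Let $G_0=G$ and, for $1\le i\le\ell$,
$$
G_i=G_{i-1}\cup A_i,\qquad
R_i=\big(Q_i\times(B_i\setminus G_{i-1})\big)\setminus\big(\{\rho_i\}\times A_i\big).
$$
Elements of $R_1\cup\dots\cup R_\ell$ are called reserved. The sequence is a schedule for the atom if
\begin{enumerate}
\item[\rm(S1)] $A_i\nsubseteq G_{i-1}$, $B_i\subseteq F\cup G$, and $C_i\subseteq G_{i-1}$ for each $i$,
\item[\rm(S2)] $R_j\cap\big(Q_i\times(B_i\cup C_i)\big)=\varnothing$ whenever $j<i$,
\item[\rm(S3)] $E\subseteq G_\ell$ and no pair in $\{1\}\times E$ is reserved.
\end{enumerate}
\end{definition}

By (S1), the plans in a schedule are distinct and $\ell\le|V|$.

Let $\Void(v)$ be the atom $\{v\}\rhd^{\min K}_\varnothing\varnothing$. Our logical system has the propositional tautologies and the following axioms, all within $\Phi(V,K)$.
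\begin{enumerate}
\item Monotonicity: $A\rhd^k_B C\to A'\rhd^{k'}_{B'}C'$, where $k\le k'$, $C\subseteq C'$, $A'\subseteq A\cup C'$, and $B\subseteq B'\cup C'$.
\item Trivial Path: $A\rhd^k_B C\to\Void(v)$, where $v\in A\setminus(B\cup C)$.
\item Path to Nowhere: $A\rhd^k_B\varnothing\to\Void(v)$, where $v\in A$.
\item Void View: $\Void(v)\to(A\rhd^k_B C\to A'\rhd^k_{B'}C')$, where $A',B',C'$ differ from $A,B,C$, respectively, at most in the element $v$.
\item Coloring: $p_1\wedge\dots\wedge p_\ell\to E\rhd^k_F G$, where $p_1,\dots,p_\ell$ are the plans of a schedule for $E\rhd^k_F G$. For $\ell=0$, the axiom is the atom itself.
\end{enumerate}
The second and third axioms are variants of their namesakes in~\cite{dn17}. Notation $\vdash\phi$ means that $\phi$ follows from the axioms by Modus Ponens. Our lower bounds concern the following notion.

\begin{definition}\label{bounded}
For $r\ge 1$, we write $\vdash_r\phi$ if $\phi$ follows by Modus Ponens, within $\Phi(V,K)$, from propositional tautologies and valid formulae that contain at most $r+1$ distinct atoms each.
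\end{definition}

This covers every sound choice of axiom schemes with at most $r$ premises, whatever their side conditions. For example, $\vdash_2\phi$ for every theorem $\phi$ of the system in~\cite{dn17}.

\section{Examples of Derivations}\label{examples section}

The first lemma follows from two applications of Monotonicity and the definition of a plan.

\begin{lemma}\label{core}
An atom $A\rhd^k_B C$ is provably equivalent to its {\em core} $(A\setminus C)\rhd^k_{B\setminus C}C$. The core is a plan if $A\nsubseteq C$, $A\subseteq B\cup C$, and $C\ne\varnothing$. \qed
\end{lemma}

For the rest of this section, $K$ is the set of all positive integers. Let $H$ be a simple graph on $[m]$, where $m\ge1$. Let $V$ be any finite set that contains the numbers $0,\dots,m$, called {\em checkpoints}, and the edges of $H$ as further views.

\begin{definition}
Let $D_i$ consist of checkpoint $i$ and all edges of $H$ incident to $i$. For $h\geq 1$, let $\Leg_i$ be the plan $\{i\}\rhd^h_{D_i}\{i-1\}$, and let $\Rel(H,h,k)$ be the formula
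$$
\Leg_1\wedge\dots\wedge\Leg_m\to\{m\}\rhd^k_V\{0\}.
$$
\end{definition}

For $i\ne j$, sets $D_i$ and $D_j$ intersect exactly when $i$ and $j$ are adjacent in $H$.

\begin{lemma}\label{relay}
Let $Q_1,\dots,Q_m\subseteq[k]$ be sets of size $h$ and let $\rho_i\in Q_i$. Suppose that $Q_i\cap Q_j=\varnothing$ for each edge $\{i,j\}$ of $H$ and that $Q_i\cap Q_{i+1}\subseteq\{\rho_i\}$ for each $i<m$. Then, for $0\le c<d\le m$,
\begin{equation}\label{block}
\vdash\Leg_{c+1}\wedge\dots\wedge\Leg_d\to\{d\}\rhd^k_V\{c\}.
\end{equation}
\end{lemma}
\begin{proof}
Permute $[k]$ so that $\rho_d=1$, and take the stages $(\Leg_i,Q_i,\rho_i)$ for $i=c+1,\dots,d$. The set accumulated before $\Leg_i$ is $\{c,\dots,i-1\}$, so (S1) holds, and $\Leg_j$ reserves $(Q_j\times D_j)\setminus\{(\rho_j,j)\}$.

For $j<i$, a view common to $D_j$ and $D_i\cup\{i-1\}$ is either the edge $\{i,j\}$ or the checkpoint $j=i-1$. The two assumptions give (S2) in these two cases. Finally, $d$ belongs only to $D_d$, and $(1,d)=(\rho_d,d)$ is not reserved. Thus, (S3) holds and the Coloring axiom applies.
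\end{proof}

Let $H_m$ be the graph on $[m]$ that joins every odd number to every even number, and let $N_m$ be the graph on $[m]$ without edges. Statements~(\ref{three legs}) are the legs for $H_3$ and $h=1$.

\begin{lemma}\label{two relays}
Statement~(\ref{block}) holds for $H=H_m$ with $k=2h$, and for $H=N_m$ with $k=2h-1$. In particular, $\vdash\Rel(H_m,h,2h)$ and $\vdash\Rel(N_m,h,2h-1)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{relay} with $Q_i=[h]$ for odd $i$. In the first case, let $Q_i=[2h]\setminus[h]$ for even $i$ and choose the elements $\rho_i$ arbitrarily. In the second case, let $Q_i=\{1\}\cup([2h-1]\setminus[h])$ for even $i$ and $\rho_i=1$ for all $i$.
\end{proof}

\section{Soundness}\label{soundness section}

\begin{lemma}\label{easy axioms}
The first four axioms are valid.
\end{lemma}
\begin{proof}
For Monotonicity, add $k'-k$ unused memory states to a machine that witnesses the premise. A maximal path that starts in the initial memory state with a view in $A'\setminus C'\subseteq A$ reaches $C\subseteq C'$ through $B$. Before its first visit to $C'$, its views are in $B\setminus C'\subseteq B'$. Paths that start in $C'$ succeed at once.

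Atom $\Void(v)$ holds exactly when no state has view $v$. Trivial Path now follows from Lemma~\ref{good}. Path to Nowhere holds because no configuration is $(B,\varnothing)$-good. Void View holds because Definition~\ref{sat} depends only on the views that are observed.
\end{proof}

We also record three principles with two premises for later use.

\begin{lemma}\label{binary}
The Sum principle~(\ref{sum}), the Transitivity principle~(\ref{transitivity}) with all superscripts equal to $1$, and the following Union principle are valid:
$$
A\rhd^k_B C\to(A'\rhd^k_{D}C\to(A\cup A')\rhd^k_{B\cup D}C),\quad\mbox{if }B\cap D=\varnothing.
$$
\end{lemma}
\begin{proof}
For Sum, take the disjoint union of the two machines and start in the initial state of the first. On a view in $C$, let each memory state of the first machine act as the initial state of the second.

For Union, rename memory states so that both machines have the same states and the same initial state. Act as the first machine on views in $B$ and as the second elsewhere. Until $C$ is reached, a path from $A$ follows the first machine and a path from $A'$ follows the second. Transitivity is~\cite[Lemma~11]{dn17}.
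\end{proof}

\begin{lemma}\label{coloring sound}
The Coloring axiom is valid.
\end{lemma}
\begin{proof}
Let machine $M_i$ witness $p_i$ in a system $T$. Rename its memory states so that they form the set $Q_i$, with initial state $\rho_i$. The sets $R_i$ are pairwise disjoint by (S2). Define a machine $M$ with memory states $[k]$ and initial state $1$ by giving its instruction and its next memory state at each pair $(q,v)$:
\begin{itemize}
\item if $(q,v)\in R_i$, then $M$ acts as $M_i$ does at $(q,v)$;
\item if $(q,v)$ is not reserved and $v\in G_i\setminus G_{i-1}$, then $M$ acts as $M_i$ does at $(\rho_i,v)$;
\item at all other pairs, $M$ acts arbitrarily.
\end{itemize}

\begin{claim}\label{agree}
Let $q\in Q_i$ and $v\in B_i\cup C_i$. If $v\in G_{i-1}$, then $(q,v)$ is not reserved. Otherwise, $M$ and $M_i$ agree at $(q,v)$.
\end{claim}
\noindent{\em Proof of Claim.}
By (S2), the pair is not in $R_j$ for $j<i$. If $v\in G_{i-1}$, then it is not in $R_j$ for $j\ge i$ either. Suppose that $v\notin G_{i-1}$. Then $v\in B_i$ by (S1). If $(q,v)\in R_i$, the first clause applies. If not, then $q=\rho_i$ and $v\in A_i\subseteq G_i$. Hence, the pair is not in $R_j$ for $j>i$, and the second clause applies. \qed

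\medskip
We show by induction on $i$ that $(w,q)$ is $(F,G)$-good for $M$ whenever $o(w)\in G_i$ and $(q,o(w))$ is not reserved. For $i=0$ this is immediate. For $i>0$, we may assume that $o(w)\in G_i\setminus G_{i-1}\subseteq A_i$.

Consider a maximal path $\pi$ of $M$ from $(w,q)$. Its first step is a step of $M_i$ from $(w,\rho_i)$, which is $(B_i,C_i)$-good for $M_i$. By Lemma~\ref{good} and Claim~\ref{agree}, as long as the views stay outside $G_{i-1}\supseteq C_i$, the path continues to follow $M_i$ through configurations that are $(B_i,C_i)$-good for $M_i$. By Lemma~\ref{good}, it can neither stop nor continue forever in this way.

Thus, $\pi$ has a first configuration $(w',q')$ with a view in $G_{i-1}$, where $q'\in Q_i$ and $o(w')\in B_i\cup C_i$. By Claim~\ref{agree} and the induction hypothesis, this configuration is $(F,G)$-good for $M$. All earlier views belong to $B_i\setminus G_{i-1}\subseteq F$. This completes the induction. By (S3), machine $M$ witnesses $E\rhd^k_F G$.
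\end{proof}

Lemmas~\ref{easy axioms} and~\ref{coloring sound} yield the following.

\begin{theorem}\label{soundness}
If $\vdash\phi$, then $\phi$ is valid. \qed
\end{theorem}

\section{Completeness}\label{completeness section}

Let $U\subseteq V$, and let $P$ be a set of plans that mention only views in $U$. We construct a system $T(U,P)$ that satisfies $P$ and in which every successful machine yields a schedule.

\subsection{States, Instructions, and Transitions}

The system has a {\em plain} state $v$ for each $v\in U$ and a state $(v,p,t)$ for each $p\in P$, $v\in B_p$, and $t\in[k_p]$. Both $v$ and $(v,p,t)$ have view $v$. Informally, the latter state records that $t$ steps of plan $p$ have been made. Let
$$
L(p,t)=C_p\cup\{(v,p,t)\mid v\in B_p\}\quad\mbox{for }t\in[k_p],\qquad L(p,k_p+1)=C_p,
$$
where the elements of $C_p$ are regarded as plain states. All these sets are nonempty.

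The instructions are the pairs $(p,t)$ with $p\in P$ and $t\in[k_p]$, together with one idle instruction that has no transitions.

\begin{definition}\label{transitions}
The set of outcomes of instruction $(p,t)$ in state $w$ is
\begin{enumerate}
\item $L(p,t+1)$, if $w=(v,p,t)$ for some $v$ (continuation);
\item $L(p,1)$, if the first case does not apply, $t=k_p$, and $o(w)\in A_p$ (launch);
\item empty otherwise.
\end{enumerate}
\end{definition}

\begin{lemma}\label{plans true}
$T(U,P)\vDash p$ for each $p\in P$.
\end{lemma}
\begin{proof}
Take the machine with memory states $[k_p]$ and initial state $k_p$ that, in state $t$, issues $(p,t)$ and moves cyclically to the next state. From any state with a view in $A_p\subseteq B_p$, its first step is defined and leads into $L(p,1)$ with memory state $1$. From $((v,p,t),t)$ it moves into $L(p,t+1)$, with memory state $t+1$ if $t<k_p$. Hence, it reaches $C_p$ within $k_p+1$ steps, and all earlier views are in $B_p$.
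\end{proof}

\subsection{Satisfiability Implies a Schedule}

A machine may restart a plan, abandon it, or execute it with different memory states on different paths. To handle this, the next proof examines a launch after which no further launch from a new view is possible.

\begin{lemma}\label{extraction}
If $E\subseteq U$ and $T(U,P)\vDash E\rhd^k_F G$, then this atom has a schedule whose plans belong to $P$.
\end{lemma}
\begin{proof}
Fix a witnessing machine with memory states $[k]$ and initial state $1$. In this proof, good means $(F,G)$-good. Call a pair $(q,v)$ {\em dedicated to $p$} if $\alpha(q,v)=(p,t)$, where $t<k_p$ or $v\notin A_p$. Such a pair cannot cause a launch. Thus,
\begin{quote}
$(*)$ if $(q,o(w))$ is dedicated to $p$ and $(w,q)$ has a successor, then $w$ has the form $(v,p,t)$.
\end{quote}

Consider the sequences of stages with plans in $P$ that satisfy (S1) and (S2) and in which every pair in $R_i$ is dedicated to $p_i$. The empty sequence qualifies, and all such sequences have length at most $|V|$. Choose a longest one and let $\ell$ be its length. It remains to verify (S3).

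If $e\in E$ and $(1,e)\in R_j$, then $e\notin G$, and the good configuration $(e,1)$ has no successor by $(*)$. This contradicts Lemma~\ref{good}. So no pair in $\{1\}\times E$ is reserved.

Suppose that there is $e\in E\setminus G_\ell$. Call a configuration {\em fresh} if it is good, its view is outside $G_\ell$, and its successors are given by the launch case of Definition~\ref{transitions}. By Lemma~\ref{good}, every good configuration with a plain state outside $G_\ell$ is fresh. In particular, $(e,1)$ is fresh.

There is a fresh configuration $(w,q)$ from which no fresh configuration can be reached by a path that has at least one step and all its views outside $G$. Otherwise, concatenating such paths would give an infinite path that contradicts Lemma~\ref{good}. Let $a=o(w)$ and $\alpha(q,a)=(p,k_p)$, so that $a\in A_p\setminus G_\ell$. Define $q_1=\delta(q,a)$ and $q_{t+1}=\delta(q_t,a)$.

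\begin{claim}\label{forced}
For each $t\in[k_p]$,
\begin{enumerate}
\item each $(u,q_t)$ with $u\in L(p,t)$ is reachable from $(w,q)$ in $t$ steps with all earlier views equal to $a$, is good, and is not fresh;
\item $\alpha(q_t,v)=(p,t)$ for each $v\in B_p\setminus G_\ell$.
\end{enumerate}
\end{claim}
\noindent{\em Proof of Claim.}
We use induction on $t$. Reachability for $t=1$ follows from the definition of a launch. For any $t$, reachability implies goodness by Lemma~\ref{good}, because $a\notin G$. It excludes freshness by the choice of $(w,q)$.

Therefore, if $v\in B_p\setminus G_\ell$, then $((v,p,t),q_t)$ has a successor that does not come from a launch. The step is a continuation, which gives item~2. Item~2 for $v=a$ gives reachability for $t+1$ when $t<k_p$. \qed

\medskip
By item~2 for $v=a$, the memory states $q_1,\dots,q_{k_p}$ are distinct. Append the stage $(p,\{q_1,\dots,q_{k_p}\},q_{k_p})$ to the sequence. We check the three requirements.

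{\em Condition (S1).} We know that $a\in A_p\setminus G_\ell$. Item~1 and Lemma~\ref{good} give $B_p\subseteq F\cup G$. For $c\in C_p$, configuration $(c,q_1)$ is good, has a plain state, and is not fresh. Hence, $c\in G_\ell$.

{\em Condition (S2).} Suppose that $(q_t,v)\in R_j$, where $j\le\ell$ and $v\in B_p\cup C_p$. Then $v\notin G$. Let $u$ be the state in $L(p,t)$ with view $v$. Configuration $(u,q_t)$ is good, so it has a successor. By $(*)$, we get $p=p_j$. This is impossible because $A_p\nsubseteq G_\ell$.

{\em Dedication.} If $(q_t,v)\in R_{\ell+1}$, then $v\in B_p\setminus G_\ell$, and either $t<k_p$ or $v\notin A_p$. By item~2, the pair is dedicated to $p$.

We have obtained a longer sequence, which is a contradiction. Thus, $E\subseteq G_\ell$.
\end{proof}

\subsection{The Completeness Theorem}

\begin{theorem}\label{completeness}
For every finite $V$ and every nonempty set $K$ of positive integers, if $\phi\in\Phi(V,K)$ is valid, then $\vdash\phi$.
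\end{theorem}
\begin{proof}
If $\nvdash\phi$, extend $\{\neg\phi\}$ to a maximal consistent set $X$. Let $U=\{v\in V\mid\Void(v)\notin X\}$, and let $P$ consist of the plans in $X$ that mention only views in $U$. It suffices to show that an atom $A\rhd^k_B C$ holds in $T(U,P)$ exactly when it belongs to $X$, for then $T(U,P)\vDash\neg\phi$.

Intersecting $A$, $B$, and $C$ with $U$ does not affect truth in $T(U,P)$. By the Void View axiom, it does not affect membership in $X$. So assume that $A,B,C\subseteq U$.

If the atom is true, then it belongs to $X$ by Lemma~\ref{extraction} and the Coloring axiom. Conversely, let it belong to $X$. If $A\subseteq C$, it is trivially true. Otherwise, Trivial Path gives $A\subseteq B\cup C$ and Path to Nowhere gives $C\ne\varnothing$. By Lemma~\ref{core}, its core belongs to $P$. The atom is then true by Lemma~\ref{plans true} and Theorem~\ref{soundness}.
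\end{proof}

\section{Lower Bounds}\label{lower section}

In this section, $K$ is the set of all positive integers. Unprovability in this language implies unprovability for every smaller $K$. Graph $H$ and set $V$ are as in Section~\ref{examples section}. In particular, derivations may use views that do not occur in the legs.

\subsection{Itineraries}

We will bound the number of legs that a derivable atom with superscript $k$ can span. Let $\lambda$ be a function from positive integers to $[0,\infty]$.

\begin{definition}\label{short}
An atom $A\rhd^k_B C$ is $\lambda$-short if
\begin{enumerate}
\item $A\subseteq B\cup C$, and $C\ne\varnothing$ unless $A=\varnothing$;
\item if $C$ contains only checkpoints, then each $a\in A\setminus C$ is a checkpoint, and there is $c\in C$ such that $0<a-c\le\lambda(k)$ and $B$ contains all edges incident to $\{c+1,\dots,a\}$.
\end{enumerate}
\end{definition}

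The core of a $\lambda$-short atom is $\lambda$-short. Each $\Leg_i$ is $\lambda$-short if $\lambda(h)\ge1$.

\begin{definition}\label{itinerary}
A $(\lambda,k)$-itinerary with $s\ge1$ segments consists of checkpoints $c_0>\dots>c_s$ and nonempty sets $Z_1,\dots,Z_s\subseteq[k]$ such that the segments $J_t=\{c_t+1,\dots,c_{t-1}\}$ satisfy
\begin{enumerate}
\item[\rm(I1)] $|J_t|\le\lambda(|Z_t|)$ for each $t$,
\item[\rm(I2)] $|Z_t\cap Z_{t+1}|\le1$ for each $t<s$,
\item[\rm(I3)] $Z_t\cap Z_u=\varnothing$ if $t\ne u$ and an edge of $H$ joins $J_t$ to $J_u$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{itinerary exists}
Let $P$ be a set of at most $r$ plans, all $\lambda$-short. Suppose that $T(V,P)\vDash E\rhd^k_F G$, set $G$ contains only checkpoints, and $e\in E\setminus G$. Then there is a $(\lambda,k)$-itinerary with $s\le r$, $c_0=e$, and $c_s\in G$, such that $F$ contains all edges incident to its segments.
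\end{lemma}
\begin{proof}
Lemma~\ref{extraction} provides a schedule with $\ell\le r$ stages. By induction on $i$, set $G_i$ contains only checkpoints. Indeed, $C_i\subseteq G_{i-1}$ and $A_i\cap C_i=\varnothing$, so item~2 of Definition~\ref{short} applies to all elements of $A_i$.

Let $c_0=e$. Given $c_{t-1}\in G_\ell\setminus G$, let $i_t$ be the least index with $c_{t-1}\in G_{i_t}$. Then $c_{t-1}\in A_{i_t}$. Let $c_t\in C_{i_t}$ be the checkpoint that Definition~\ref{short} provides for $c_{t-1}$, and let $Z_t=Q_{i_t}$. Since $c_t\in G_{i_t-1}$, the indices $i_t$ strictly decrease. The process therefore reaches some $c_s\in G$ with $s\le r$.

Condition (I1) holds by the choice of $c_t$. By the same choice, every edge incident to $J_t$ belongs to $B_{i_t}\subseteq F\cup G$. An edge is not a checkpoint, so it belongs to $F$.

For (I2), let $j=i_{t+1}<i_t$. Then $c_t\in B_j\setminus G_{j-1}$, so $(Q_j\setminus\{\rho_j\})\times\{c_t\}\subseteq R_j$. Since $c_t\in C_{i_t}$, condition (S2) gives $Z_t\cap Z_{t+1}\subseteq\{\rho_j\}$.

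For (I3), let an edge $x$ join $J_t$ to $J_u$, where $t<u$. Then $x\in B_{i_t}\cap B_{i_u}$ and $x\notin G_\ell$. Hence, $Z_u\times\{x\}\subseteq R_{i_u}$, and (S2) gives $Z_t\cap Z_u=\varnothing$.
\end{proof}

\begin{theorem}\label{chromatic}
Formula $\Rel(H,1,k)$ is valid if and only if $H$ is $k$-colorable.
\end{theorem}
\begin{proof}
Given a proper coloring, apply Lemma~\ref{relay} with $Q_i=\{\rho_i\}$, where $\rho_i$ is the color of $i$, and then Theorem~\ref{soundness}.

Conversely, suppose that the formula is valid. Let $P$ be the set of legs and let $\lambda$ be the constant $1$. By Lemmas~\ref{plans true} and~\ref{itinerary exists}, there is a $(\lambda,k)$-itinerary from $m$ to $0$. By (I1), its segments are the single vertices of $H$. By (I3), choosing one element from each $Z_t$ gives a proper coloring.
\end{proof}

\subsection{An Invariant of Bounded Derivations}

\begin{definition}
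Function $\lambda$ is $r$-stable for $H$ if $c_0-c_s\le\lambda(k)$ for every $k$ and every $(\lambda,k)$-itinerary with $s\le r$ segments.
\end{definition}

\begin{lemma}\label{invariant}
If $\lambda$ is $r$-stable for $H$, $\lambda(h)\ge1$, and $\vdash_r\Rel(H,h,k)$, then $m\le\lambda(k)$.
\end{lemma}
\begin{proof}
Consider the Boolean valuation that makes exactly the $\lambda$-short atoms true. We show that it satisfies every valid formula $\psi$ with at most $r+1$ distinct atoms. It is enough to find a system that agrees with the valuation on the atoms of $\psi$.

Let $P$ consist of the cores of those $\lambda$-short atoms $A\rhd^l_B C$ of $\psi$ for which $A\nsubseteq C$. These cores are $\lambda$-short plans. By Lemmas~\ref{core} and~\ref{plans true}, system $T(V,P)$ satisfies all $\lambda$-short atoms of $\psi$. If $\psi$ has no other atoms, we have the required system.

Otherwise, $|P|\le r$, and we claim that every atom true in $T(V,P)$ is $\lambda$-short. Item~1 of Definition~\ref{short} follows from the validity of Trivial Path and Path to Nowhere, because every view is observed in $T(V,P)$. Item~2 follows from Lemma~\ref{itinerary exists} and stability, with $c=c_s$. Thus, the remaining atoms of $\psi$ are false in $T(V,P)$, as required.

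The valuation also satisfies all tautologies and respects Modus Ponens. So it satisfies $\Rel(H,h,k)$. The legs are $\lambda$-short, and hence so is $\{m\}\rhd^k_V\{0\}$. Therefore, $m\le\lambda(k)$.
\end{proof}

\subsection{The Two Examples}

\begin{lemma}\label{stable one}
Let $d=\lceil r/2\rceil$. Let $\lambda(k)=0$ for $k<h$ and $\lambda(k)=dk/h$ for $k\ge h$. Then $\lambda$ is $r$-stable for $H_m$.
\end{lemma}
\begin{proof}
Consider a $(\lambda,k)$-itinerary with $s\le r$ segments. Segments are nonempty, so (I1) gives $k\ge|Z_t|\ge h$ for each $t$. Call a segment {\em long} if it has at least two elements. A long segment contains numbers of both parities and is thus joined to every other segment. By (I3), its set $Z_t$ is disjoint from all other sets $Z_u$.

Let $\nu$ be the number of one-element segments, and let $Z$ be the union of their sets $Z_t$. We claim that $\nu\le d|Z|/h$. This is trivial if $\nu=0$. If $\nu>0$ and these segments all have the same parity, then no two of them are consecutive, so $\nu\le\lceil s/2\rceil\le d$, while $|Z|\ge h$. If both parities occur, then $|Z|\ge2h$ by (I3), while $\nu\le r\le2d$.

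Consequently,
$$
c_0-c_s=\nu+\sum_{J_t\text{ long}}|J_t|\le\frac dh\Big(|Z|+\sum_{J_t\text{ long}}|Z_t|\Big)\le\frac{dk}{h}=\lambda(k).
$$
\end{proof}

We can now state the main lower bound. The case $h=1$ is the one announced in the introduction.

\begin{theorem}\label{gap}
For all positive integers $h$, $m$, and $r$,
\begin{enumerate}
\item formula $\Rel(H_m,h,2h)$ is valid;
\item if $\vdash_r\Rel(H_m,h,k)$, then $k\ge hm/\lceil r/2\rceil$;
\item if $r$ is even and divides $m$, then $\vdash_r\Rel(H_m,h,2hm/r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 follows from Lemma~\ref{two relays} and Theorem~\ref{soundness}. Item~2 follows from Lemmas~\ref{invariant} and~\ref{stable one}. For item~3, divide the legs into $m/r$ blocks of $r$ consecutive legs. By Lemma~\ref{two relays}, each block gives a valid formula of the form~(\ref{block}) with $k=2h$ and $r+1$ atoms. Combine their conclusions by the Sum principle, which has at most three atoms.
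\end{proof}

The second example has pairwise disjoint subscripts and needs one memory state fewer.

\begin{lemma}\label{edgeless}
Let $h\ge2$.
\begin{enumerate}
\item Formula $\Rel(N_m,h,2h-1)$ is valid, but $\vdash_r\Rel(N_m,h,2h-1)$ only if $r\ge m$.
\item Formula $\Rel(N_2,h,k)$ is not valid if $k\le2h-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Validity in item~1 follows from Lemma~\ref{two relays} and Theorem~\ref{soundness}. Define
$$
\lambda(k)=\begin{cases}
0,&\mbox{if }k<h,\\
1,&\mbox{if }h\le k\le2h-2,\\
r,&\mbox{if }k=2h-1,\\
\infty,&\mbox{if }k\ge2h.
\end{cases}
$$
Note that $\lambda(h)=1$. To show that $\lambda$ is $r$-stable, consider a $(\lambda,k)$-itinerary with $s\le r$ segments. If $s=1$, then $c_0-c_1\le\lambda(|Z_1|)\le\lambda(k)$ because $\lambda$ is nondecreasing. Let $s\ge2$. Each $Z_t$ has at least $h$ elements by (I1), so (I2) gives
$$
k\ge|Z_t|+|Z_{t+1}|-1\ge2h-1\quad\mbox{for each }t<s.
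$$
If $k\ge2h$, there is nothing to prove. If $k=2h-1$, then all sets $Z_t$ have size $h$. Hence, all segments have one element and $c_0-c_s=s\le r=\lambda(k)$.

Item~1 now follows from Lemma~\ref{invariant}. The formula in item~2 has three atoms. If it were valid, Lemma~\ref{invariant} with $r=2$ would give $2\le\lambda(k)\le1$.
\end{proof}

\section{Upper Bounds and Classification}\label{upper section}

We first show that no other collection of plans can cause a much greater loss than the one in Theorem~\ref{gap}.

\begin{theorem}\label{upper}
Let $K$ be the set of all positive integers, let $r\ge2$, and let $p_1,\dots,p_m$ be plans, where $m\ge1$. If $p_1\wedge\dots\wedge p_m\to E\rhd^k_F G$ is valid, then
$$
\vdash_r p_1\wedge\dots\wedge p_m\to E\rhd^{(k+1)\lceil m/r\rceil}_F G.
$$
\end{theorem}
\begin{proof}
By Lemmas~\ref{plans true} and~\ref{extraction}, atom $E\rhd^k_F G$ has a schedule that uses $\ell\le m$ of the given plans. If $\ell=0$, then $E\subseteq G$ and the required conclusion is itself a valid atom.

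Otherwise, divide the schedule into at most $\lceil m/r\rceil$ blocks of at most $r$ consecutive stages. Add $1$ to every memory state in every stage. The block of stages $i+1,\dots,j$ becomes a schedule for $G_j\rhd^{k+1}_F G_i$. Indeed, conditions (S1) and (S2) are inherited, and (S3) holds because no stage now uses memory state $1$. The corresponding Coloring axiom has at most $r+1$ atoms. Combine the conclusions by the Sum principle and finish by Monotonicity, using $E\subseteq G_\ell$.
\end{proof}

Say that $\vdash_r$ is {\em complete} for $\Phi(V,K)$ if it derives all valid formulae of this language.

\begin{theorem}
If $\{2,3\}\subseteq K$ and $|V|=n\ge3$, then $\vdash_r$ is complete for $\Phi(V,K)$ if and only if $r\ge n-1$.
\end{theorem}
\begin{proof}
In a nonempty schedule, $G\supseteq C_1\ne\varnothing$ and each stage adds a view, so $\ell\le n-1$. The first four axioms have at most three atoms. Thus, $r\ge n-1$ suffices by Theorems~\ref{soundness} and~\ref{completeness}. Necessity is item~1 of Lemma~\ref{edgeless} with $h=2$ and $m=n-1$.
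\end{proof}

We turn to bounds that do not depend on $V$. Call $K$ {\em narrow} if all its elements are at most $2\min K-2$. The case $K=\{1\}$ of the next lemma is due to Deuser and Naumov~\cite{dn17}; we include the short derivation from Theorem~\ref{completeness}.

\begin{lemma}\label{tame}
If $K=\{1\}$ or $K$ is narrow, then $\vdash_2$ is complete for $\Phi(V,K)$.
\end{lemma}
\begin{proof}
By Theorem~\ref{completeness}, it suffices to derive each Coloring axiom with $\ell\ge1$. Let $O_i=B_i\setminus G_{i-1}$. Note that $O_i\subseteq F$.

\noindent{\em Case I:} $K=\{1\}$. If $v\in O_j\cap O_i$ and $j<i$, then $v\notin A_j$, so $(1,v)\in R_j$, contrary to (S2). Thus, the sets $O_i$ are pairwise disjoint. By Monotonicity, $p_i$ implies $G_i\rhd^1_{O_i}G_{i-1}$. Repeated use of Transitivity gives $G_\ell\rhd^1_{O_1\cup\dots\cup O_\ell}G$, and Monotonicity gives $E\rhd^1_F G$.

\noindent{\em Case II:} $K$ is narrow. For $j<i$, we have $|Q_i\cap Q_j|\ge k_i+k_j-k\ge2$. Choose $q\in Q_i\cap Q_j$ different from $\rho_j$. Then $\{q\}\times O_j\subseteq R_j$, so (S2) gives $O_j\cap(B_i\cup C_i)=\varnothing$. In particular, the sets $O_i$ are pairwise disjoint.

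Since $G_{i-1}\subseteq G\cup O_1\cup\dots\cup O_{i-1}$, it also follows that $C_i\subseteq G$ and $B_i\subseteq O_i\cup G$. By Monotonicity, $p_i$ implies $A_i\rhd^k_{O_i}G$. Repeated use of Union gives $(A_1\cup\dots\cup A_\ell)\rhd^k_{O_1\cup\dots\cup O_\ell}G$, and Monotonicity gives $E\rhd^k_F G$.

All principles used have at most three atoms and are valid by Lemmas~\ref{easy axioms} and~\ref{binary}.
\end{proof}

\begin{theorem}\label{dichotomy}
For a nonempty set $K$ of positive integers, the following are equivalent:
\begin{enumerate}
\item there is $r$ such that $\vdash_r$ is complete for $\Phi(V,K)$ for every finite $V$;
\item $\vdash_2$ is complete for $\Phi(V,K)$ for every finite $V$;
\item $K=\{1\}$ or $K$ is narrow.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~3 implies item~2 by Lemma~\ref{tame}, and item~2 implies item~1. Suppose that item~3 fails. Let $h=\min K$ and fix any $r$.

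If $K$ contains some $k\ge2h$, choose $m>k\lceil r/2\rceil/h$. By Theorem~\ref{gap} and Monotonicity, $\Rel(H_m,h,k)$ is valid but not derivable in $\vdash_r$.

Otherwise, $\max K=2h-1$ because $K$ is not narrow, and $h\ge2$ because $K\ne\{1\}$. By Lemma~\ref{edgeless}, $\Rel(N_{r+1},h,2h-1)$ is valid but not derivable in $\vdash_r$.
\end{proof}

Say that $K$ {\em admits transitivity} if there are $k,l,j\in K$ such that
$$
A\rhd^k_B C\to(C\rhd^l_D E\to A\rhd^j_{B\cup D}E)
$$
is valid for every finite $V$ and all $A,B,C,D,E\subseteq V$ with $B\cap D=\varnothing$.

\begin{corollary}
The only nonempty set of positive integers that admits transitivity and satisfies the conditions of Theorem~\ref{dichotomy} is $\{1\}$.
\end{corollary}
\begin{proof}
Set $\{1\}$ admits transitivity by Lemma~\ref{binary}. Let $K$ be narrow, so that $h=\min K\ge2$. If $K$ admitted transitivity, then $\Rel(N_2,h,j)$ would be valid for some $j\in K$ by Monotonicity. This contradicts item~2 of Lemma~\ref{edgeless}.
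\end{proof}

\section{Conclusion}

Deuser and Naumov found a setting in which imperfect information is compatible with both a transitivity law and a complete system of short axioms. For Mealy machines and the languages $\Phi(V,K)$, no other set of finite memory bounds has both properties. Adding the bound $2$ to the amnesic language already requires axioms with arbitrarily many premises. With all bounds available, reasoning about $m$ plans with $r$ premises at a time can overestimate the memory by a factor of order $m/r$, and for $2\le r\le m$ this order is optimal. The Coloring axiom removes this loss entirely.

\end{document}
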